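# Covert Timing on Renewal Packet Channels with a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay, Alice, can send a hidden message by retiming the packets of a legitimate stream. Soltani, Goeckel, Towsley and Houmansadr gave such a scheme for renewal traffic. It delays packets by order $\sqrt N$ in a stream of $N$ packets, and its rate vanishes as covertness is tightened. We determine how much delay is needed. The gaps between packets are i.i.d. with a density, a finite mean, variance $\sigma^2$ and tail $\bar F$. A warden sees Alice's output timings. The receiver sees them through a stable exponential-server queue without feedback, and shares an unlimited key with Alice. Let $C(\Delta)$ be the covert capacity, in nats per packet, when no packet may be held longer than $\Delta$. We show that $C(\Delta)$ tends to the deadline-free capacity $C>0$ as $\Delta\to\infty$, and that $\liminf\Delta^2(C-C(\Delta))\ge\pi^2\sigma^2/2$. The loss $C-C(\Delta)$ is $\Theta(\Delta^{-2})$ if and only if $\sigma^2<\infty$ and $\bar F(x)=\mathcal O(1/(x^2\log x))$. If $\bar F$ is regularly varying with index $-\alpha$, $1<\alpha<2$, the loss is asymptotic to $\alpha\bar F(\Delta)\log\Delta$. Our scheme is causal, while the lower bounds on the loss hold even if Alice knows all arrival times in advance.

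## I. Introduction

Encryption hides what is said, but not the fact that someone is speaking. Covert communication aims to hide that fact too. On Gaussian channels it obeys a square root law: $n$ channel uses carry only $\mathcal O(\sqrt n)$ covert bits [1].

Packet channels can do better. Soltani, Goeckel, Towsley and Houmansadr studied a relay, Alice, on a link from Jack to Steve, first for Poisson traffic [2] and then for renewal traffic [3]. In their timing scenario, Alice releases Jack's packets at times given by a secret codeword. A warden, Willie, tests whether the timings still follow Jack's law, and the receiver, Bob, reads them after a queue. Building on Anantharam and Verdú [5], they obtain a number of covert bits linear in the number $N$ of packets. Their later paper [4] develops the packet insertion scenario.

Alice cannot release a packet before it arrives. The scheme of [3] therefore begins by storing order $\sqrt N$ packets, so the delay grows with the length of the stream. Real traffic has deadlines. We ask how much rate Alice loses if she must forward every packet within a fixed time $\Delta$, however long the stream is.

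We keep the timing scenario of [3], including its exponential server and unlimited key. We assume only that the gaps have a density and a finite mean. Write $\Gamma(\Delta)$ for the loss in nats per packet, $\sigma^2\le\infty$ for the variance of a gap, and $\bar F$ for its tail. As $\Delta\to\infty$, we prove the following.

- The loss tends to zero, so a large constant deadline allows a positive covert rate (Theorems 1 and 2).
- The loss satisfies $\liminf\Delta^2\Gamma(\Delta)\ge\pi^2\sigma^2/2$. It is $\Theta(\Delta^{-2})$ exactly when $\sigma^2<\infty$ and $\bar F(x)=\mathcal O(1/(x^2\log x))$ (Theorem 2).
- If $\bar F$ is regularly varying with index $-\alpha$, $1<\alpha<2$, then $\Gamma(\Delta)\sim\alpha\bar F(\Delta)\log\Delta$ (Theorem 3).
- The loss remains $\Omega(\Delta^{-2})$ if only the average delay is limited (Theorem 4).

The converse uses the fact that a deadline forces Bob to learn something about Jack's timings, at the expense of the message. The construction is harder. Alice's output must follow Jack's stream through every large deviation, have exactly Jack's law, and still be almost determined by the codeword. We achieve this with a register of gaps that is updated on dyadic time scales.

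The closest work after [2], [3] is that of Ezzeddine and Moulin [6], who obtain achievable rates for causal, law-preserving timing codes built from a Geo/Geo/1 queue. Mukherjee and Ulukus [7] obtain positive covert rates through queues when Alice generates the packets herself, so that she has no stream to follow. Delay has also been studied for jammers [8], for matching two independent renewal streams [9], and for flow watermarks [10]. We know of no earlier result giving the order of $\Gamma(\Delta)$, even for Poisson traffic.

Several ingredients are borrowed. The prototype of a law-preserving relay is Burke's theorem [11], and our exchange step is a Metropolis move [12]. Our redraw step combines rejection sampling, as used in steganography [13] and channel simulation [14], with dithering [15]. The coding arguments use information spectrum and change-of-measure methods [16], [17], and the loss plays the role of the penalty term of Gel'fand and Pinsker [18]. A similar split into small fluctuations and large jumps appears in the lossy coding of Lévy processes [19].

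Section II gives the model and Section III reviews the case without a deadline. Section IV states and proves the results. Sections V and VI contain the discussion and conclusion.

## II. System Model, Definitions, and Metrics

### A. System Model

Jack's packets $0,1,\dots,N$ pass Alice, Willie, a queue and Bob, in that order. This is Scenario 2 of [3] with a deadline added.

1. Packet $i$ reaches Alice at time $t_i=A_1+\dots+A_i$. The gaps $A_i$ are i.i.d. copies of a variable $A>0$ with law $P$, pdf $p_0$ and mean $1/\lambda<\infty$. All parties know $p_0$.

2. Alice forwards packet $i$ at time $t_i+Z_i$, with $Z_0=0$. She does not insert, drop, alter or reorder packets. Her output gaps are $Y_i=A_i+Z_i-Z_{i-1}$. With probability one she must meet the deadline
$$0\le Z_i\le\Delta\qquad(1\le i\le N).\tag{1}$$

3. The message is uniform on $\{1,\dots,M\}$. Alice and Bob share a secret key of unlimited size, and Alice may use private randomness. These are independent of each other and of the gaps. The delay $Z_i$ is a function of them and of $A_1,\dots,A_i$. Our converses also allow it to depend on all of $A^N$.

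4. Willie observes $Y^N$. He knows the scheme but not the key.

5. The queue is first-in-first-out, with i.i.d. exponential service times $S_i$ of rate $\mu>\lambda$. Alice does not observe it. The sojourn times $V_i$ and inter-departure times $D_i$ satisfy
$$V_i=(V_{i-1}-Y_i)^++S_i,\qquad D_i=Y_i+V_i-V_{i-1}=(Y_i-V_{i-1})^++S_i.\tag{2}$$
The initial value $V_0$ is independent of the other inputs and has the equilibrium law for traffic with law $P$. Bob decodes from $D^N$ and the key.

We use two standard facts about this $G/M/1$ queue [20]. When the $Y_i$ are i.i.d. with law $P$, the sequence $(V_{i-1},Y_i,S_i)$ is stationary and ergodic. Also, each $V_i$ is then exponential with some rate $\nu>0$.

### B. Definitions

Logarithms are natural. Willie tests $H_0$, under which $Y^N\sim P^N$, against $H_1$, under which Alice runs her scheme. We write $\mathbb P_0$ and $\mathbb P_1$ for the two probabilities. The least possible sum $\mathbb P_{FA}+\mathbb P_{MD}$ of his false alarm and missed detection probabilities is one minus the total variation distance between the two laws of $Y^N$.

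**Definition 1 (Covertness).** A sequence of schemes is *covert* if this distance tends to zero as $N\to\infty$.

**Definition 2 (Reliability).** It is *reliable* if Bob's error probability tends to zero.

**Definition 3 (Information rate).** Let $W_n(d|y)$ be the density of $D^n$ given $Y^n=y$, and let $Q_n(d)=\int W_n(d|y)P^n(dy)$. As in [16], put
$$C=\sup\Big\{r:\ \mathbb P_0\Big(\frac1n\log\frac{W_n(D^n|Y^n)}{Q_n(D^n)}\le r\Big)\to0\Big\}.\tag{3}$$

### C. Metrics

The rate of a sequence of schemes is $\liminf_N N^{-1}\log M$. The capacity $C(\Delta)$ is the supremum of the rates of covert, reliable sequences that satisfy (1). Forwarding without delay shows that $C(\Delta)\ge0$. The *loss* is
$$\Gamma(\Delta)=C-C(\Delta).$$
We write $\bar F(x)=\mathbb P(A>x)$ and
$$\sigma^2=\operatorname{Var}A\in(0,\infty],\qquad\beta=\limsup_{x\to\infty}\,x^2\bar F(x)\log x\in[0,\infty].$$
Finally, $\varphi(t)=t\log(e/t)$ on $[0,1]$. This function is increasing and concave, and it is at least both $t$ and the binary entropy of $t$.

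## III. Channels Without a Deadline

The timing result of [3, Theorem 5] needs smoothness conditions on $p_0$ that exclude, for example, uniform gaps. It also needs the relative entropy of $p_0$ from the exponential law of rate $\lambda$ to be below $\log(\mu/\lambda)$. For covertness level $\epsilon$ and buffer failure probability $\zeta$, the message occupies a fraction
$$\Big(1+\big(2\epsilon^{-1}\operatorname{erf}^{-1}(1-\zeta)\big)^2\Big)^{-1}$$
of the stream. This fraction tends to zero with $\epsilon$ or $\zeta$.

Our benchmark is $C$. Lemma 3 below shows that no covert, reliable scheme exceeds it, whatever its delays, and Theorem 1 shows that it can be approached. So $C$ is the covert capacity without a deadline. It satisfies
$$0\le C\le\log(\mu/\lambda),\qquad\text{with }C=\log(\mu/\lambda)\text{ for Poisson traffic}.\tag{4}$$
This is due to [5], where Bob also observes $V_0$. The Appendix checks it for our observation model.

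## IV. Channels With a Deadline

As in [3], Alice works in two phases. Here the first phase uses a vanishing fraction of the stream and builds up a bounded delay.

### A. Covert Buffering

**Lemma 1.** *Fix $\Delta>0$. There are $N_0=o(N)$ and $\epsilon_N\to0$ such that, for every $z\in[0,\Delta]$, Alice can causally forward packets $1,\dots,N_0$ with the following properties. All delays lie in $[0,z]$. The last delay equals $z$ with probability at least $1-\epsilon_N$. The law of $Y^{N_0}$ is within $\epsilon_N$ of $P^{N_0}$ in total variation.*

**Proof.**

**Construction:** Translation is continuous in $L^1$. So there is an integer $k$ such that, for every $s\in[0,\Delta/k]$, the function $g_s(x)=\min\{p_0(x),p_0(x+s)\}$ has integral at least $1/2$. Put $s=z/k$ and $R=\lfloor N^{1/5}\rfloor$.

Alice uses $R$ rounds of $R^3$ gaps, so $N_0=R^4$. In each round, unless she has already lengthened $k$ gaps, she selects one position uniformly in advance. If the gap there equals $x$, she lengthens it by $s$ with probability $g_s(x)/p_0(x)$. All other gaps are unchanged.

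*Analysis:* (*Delay*) The delay rises in steps of $s$ and stops at $z$. It fails to reach $z$ with probability at most $\mathbb P(\mathrm{Bin}(R,1/2)<k)$, which tends to zero.

(*Covertness*) The selected gap leaves with pdf
$$p_0(y)-g_s(y)+g_s(y-s)=r(y)p_0(y),\qquad|r-1|\le1.$$
An active round thus has likelihood ratio $R^{-3}\sum_l r(y_l)$. Under $H_0$ this has mean one and variance at most $R^{-3}$. Hence, given the past, each round is within $R^{-3/2}$ of its null law in total variation. Summing over the rounds gives at most $R^{-1/2}$. ∎

### B. A Relay That Preserves the Traffic Law

Let $X=A-1/\lambda$ be a centered gap. For parameters $\eta\in(0,1/2200]$ and $\kappa\in(0,1/8]$, put
$$\delta=\eta\Delta,\qquad b=\Delta-1100\delta,\qquad q=\mathbb P(X>b),\qquad\Phi_r=\mathbb E\min\{1,|X/\delta|^r\}.$$
Define
$$\Psi=\varphi(q)+4\,\mathbb E\log^+\frac A\Delta+c_1\log\frac1\eta\cdot\Big[q+\frac{\Phi_2}\kappa+\varphi(\kappa\Phi_6)\Big],\tag{5}$$
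where $c_1$ is an absolute constant fixed in the next proof.

The next lemma gives a relay whose output has exactly Jack's law, yet has only $\Psi$ nats of uncertainty per packet for someone who knows the codeword.

**Lemma 2.** *Fix $\eta$ and $\kappa$. For all large $\Delta$, there are a random codeword $U$, independent of the gaps, and delays $Z_i=Z_i(U,A_1,\dots,A_i)\in[0,\Delta]$, $i\ge0$, such that the gaps $Y_i=A_i+Z_i-Z_{i-1}$ satisfy the following.*

*(i) They are i.i.d. with law $P$.*

*(ii) Given $U$, the vector $Y^n$ is discrete. Its conditional mass function $p(\cdot|U)$ satisfies, for every $\gamma>0$,*
$$\mathbb P\big(p(Y^n|U)\ge e^{-n(\Psi+\gamma)}\big)\to1\qquad(n\to\infty).$$

Here $Z_0$ need not be zero. Lemma 1 will supply this initial delay.

**Proof.**

**Construction:** Let $G$ be the law of $X$, and let $L=2^K$ be the largest power of two with $L\Phi_2\le\kappa$. Put
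$$n_j=L2^{-j},\qquad\theta_j=\delta2^{-j/8}\qquad(0\le j\le K).$$
As $\Delta\to\infty$, we have $\Phi_2\to0$ and $\delta^2\Phi_2\to\sigma^2>0$. Thus $L\to\infty$ and $L=\mathcal O(\delta^2)$. Take $\Delta$ large enough that $K\ge1$ and $\theta_K\ge1/\lambda$.

*The register.* Alice stores numbers $x_0,\dots,x_{L-1}$, which represent centered gaps. Slot $0$ is used for input and output. The other slots form the *register*. Define blocks and layers of slots by
$$B_j=\{0,\dots,n_j-1\}\quad(0\le j\le K),\qquad I_j=B_{j-1}\setminus B_j\quad(1\le j\le K).$$
The layers partition the register, and $|I_j|=n_j$. The register is *admissible* if the following hold for all $1\le j\le K$:

- (a) No entry of the register exceeds $b$.
- (b$_j$) At most one entry in $I_j\cup\dots\cup I_K$ exceeds $\theta_j$.
- (c$_j$) $\big|\sum_{l\in I_j}\big(\min\{x_l,\theta_j\}-\mathbb E\min\{X,\theta_j\}\big)\big|\le4j\theta_j$.

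Let $p_*$ be the probability that a register of i.i.d. entries with law $G$ is admissible. The Appendix shows that
$$p_*\ge1/2.\tag{6}$$

Alice's *state* is $\omega=(x_1,\dots,x_{L-1},u)$, where the register is admissible and $u\in[0,\delta]$. Let $\pi_*$ be the law under which the register is i.i.d. conditioned on admissibility and $u$ is independent and uniform. For now, draw $\omega_0$ from $\pi_*$.

*The steps.* The *type* of step $i$ is the least $j$ such that $n_j$ divides $i$. So each period of $L$ steps contains at most $2^j$ steps of type $j$.

Let $\mathcal X$ be the set of vectors $x=(x_0,\dots,x_{L-1})$ with an admissible register. For $j\ge1$, let $\varsigma_j$ interchange $x_l$ and $x_{l+n_j}$ for every $l\in B_j$. For a step of type $j$, partition $\mathcal X$ into
$$\mathcal X_0=\{x\in\mathcal X:\varsigma_jx\in\mathcal X\},\qquad\mathcal X_2=\{x\in\mathcal X:x_0>b\},\qquad\mathcal X_1=\mathcal X\setminus(\mathcal X_0\cup\mathcal X_2),$$
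with $\mathcal X_0=\emptyset$ when $j=0$. Condition (a) makes $\mathcal X_0$ and $\mathcal X_2$ disjoint. If $q=0$, we ignore $\mathcal X_2$.

When packet $i$ arrives, Alice sets $x_0=A_i-1/\lambda$ and finds the class $\chi$ with $x\in\mathcal X_\chi$. She then makes one of two moves.

- *Exchange* ($\chi=0$). She replaces $x$ by $\varsigma_jx$.
- *Redraw* ($\chi=1,2$). Let $r$ denote the entries outside $B_j$, and let $\tau=u+\sum_{l\in B_j}x_l$. She scans a list of i.i.d. candidate blocks $y$. Their law is $G^{n_j}$ if $\chi=1$, and $G^{n_j}$ conditioned on $y_0>b$ if $\chi=2$. She takes the first candidate with
$$(y,r)\in\mathcal X_\chi\quad\text{and}\quad0\le\tau-\textstyle\sum_ly_l\le\delta.\tag{7}$$
She writes $y$ into $B_j$ and sets $u=\tau-\sum_ly_l$.

Finally she outputs $Y_i=x_0+1/\lambda$, and the remaining variables form $\omega_i$. Every step has its own two independent lists. The codeword $U$ consists of $\omega_0$ and all the lists.

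*Analysis:* (*Deadline*) Let $T(\omega)=u+\sum_{l\ge1}x_l$. Write an entry of layer $j$ as $\min\{x_l,\theta_j\}+(x_l-\theta_j)^+$. By the conditions (c$_j$), the first parts sum to within $4\sum_jj\theta_j\le540\delta$ of a constant.

By (b$_j$), each layer has at most one entry above its threshold. Let these entries be $z_1,\dots,z_k$, in layers $j_1<\dots<j_k$. Condition (b$_{j_h}$) gives $z_{h+1}\le\theta_{j_h}$. Hence $\sum_h(z_h-\theta_{j_h})\le z_1\le b$.

So $T$ ranges within an interval of length $b+1081\delta\le\Delta$. Let $T_*$ be its upper end, and put $Z_i=T_*-T(\omega_i)\in[0,\Delta]$. Both moves conserve $u+\sum_{l\ge0}x_l$. Therefore $T(\omega_{i-1})+A_i=T(\omega_i)+Y_i$, which says that $Y_i=A_i+Z_i-Z_{i-1}$.

(*Covertness*) Suppose that $\omega_{i-1}\sim\pi_*$. Before the move, $(x,u)$ has law
$$G\otimes\pi_*=\frac1{p_*\delta}\,\mathbf 1\{x\in\mathcal X,\ 0\le u\le\delta\}\,G^L(dx)\,du.$$
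The map $\varsigma_j$ preserves $G^L$ and maps $\mathcal X_0$ onto itself. So an exchange preserves this measure on class $0$.

On class $\chi\in\{1,2\}$, write $x=(y,r)$ and replace the coordinate $u$ by $\tau$. The measure becomes
$$\frac1{p_*\delta}\,\mathbf 1\{(7)\text{ holds}\}\,G^{n_j}(dy)\,G^{L-n_j}(dr)\,d\tau.\tag{8}$$
Given $(r,\tau)$, the block thus has law $G^{n_j}$ conditioned on (7), an event that almost surely has positive probability. So the scan ends almost surely, and the accepted candidate has the same conditional law as the block it replaces.

The step therefore preserves $G\otimes\pi_*$, and $(Y_i,\omega_i)\sim P\otimes\pi_*$. It uses only $\omega_{i-1}$ and fresh randomness. By induction,
$$(Y_1,\dots,Y_i,\omega_i)\sim P^i\otimes\pi_*.\tag{9}$$

(*Description of the Output*) Let $J_i=(\chi_i,k_i)$ record the class at step $i$ and the position of the accepted candidate, with $k_i=1$ for an exchange. We claim that after a step $i$ of type $j$, the entries in $B_j$ are functions of $(U,J^i)$.

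This holds at $i=0$, counted as type $0$, and after any redraw. Now let step $i$ be an exchange of type $j\ge1$. Then $i$ is an odd multiple of $n_j$, so step $i-n_j$ has type at most $j-1$. By induction, the entries in $I_j\subset B_{j-1}$ were determined after that step. The steps in between have types greater than $j$ and touch no slot outside $B_j$. So the exchange moves determined entries into $B_j$, which proves the claim.

Since $0\in B_j$, the output $Y^n$ is a function of $(U,J^n)$.

(*Cost of the Description*) Fix a step of type $j$ and let $\rho_\chi$ be the probability of class $\chi$. Then $\rho_2=q$, and the Appendix shows that
$$\rho_1\le2^{-3j/2}+10\kappa\Phi_6.\tag{10}$$

Fix $\chi\in\{1,2\}$ with $\rho_\chi>0$, and write $\mathbf 1_\chi$ for the indicator of that class. Let $g(r,\tau)$ be the probability that one candidate is accepted. The position $k_i$ is conditionally geometric, so $\mathbb E[\log k_i\mid\chi,r,\tau]\le\log(1/g)$. Put $w_1=1$ and $w_2=q$. By (8), on class $\chi$ the pair $(r,\tau)$ has density $w_\chi g/(p_*\delta)$ with respect to $G^{L-n_j}(dr)\,d\tau$.

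Let $v=T(\omega_{i-1})-T_*+\Delta+A_i$, which lies in $[0,\Delta+A_i]$. It equals $\tau$ plus a function of $r$. For the probability density $f(v)=\Delta^{-1}(1+v/\Delta)^{-2}$ on $[0,\infty)$, it follows that
$$\mathbb E\Big[\mathbf 1_\chi\frac{\delta f(v)}g\Big]\le\frac{w_\chi}{p_*}\le2w_\chi,\qquad\log\frac1{\delta f(v)}\le\log\frac9\eta+2\log^+\frac{A_i}\Delta.$$
Jensen's inequality, applied conditionally on the class, now gives
$$\mathbb E[\mathbf 1_\chi\log k_i]\le\rho_\chi\log\frac{18w_\chi}{\eta\rho_\chi}+2\,\mathbb E\Big[\mathbf 1_\chi\log^+\frac{A_i}\Delta\Big].$$

Write $\mathsf H$ for entropy. A positive integer variable $k$ has $\mathsf H(k)\le\log2+2\,\mathbb E\log k$, because $\sum_k1/(k(k+1))=1$. Also $\mathsf H(\chi_i)\le\varphi(q)+\varphi(\rho_1)$. Put $\Lambda=\log(1/\eta)$, which exceeds $\log(2\cdot18^2)$. Combining these bounds,
$$\mathsf H(J_i)\le\varphi(q)+3\Lambda q+4\,\mathbb E\log^+(A/\Delta)+4\Lambda\varphi(\rho_1).$$

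By (10) and concavity, $\varphi(\rho_1)\le\varphi(2^{-3j/2})+10\varphi(\kappa\Phi_6)$. The series $\sum_{j\ge0}2^j\varphi(2^{-3j/2})$ converges, and $1/L\le2\Phi_2/\kappa$. So, for a suitable absolute constant $c_1$,
$$\frac1L\sum_{i=1}^L\mathsf H(J_i)\le\Psi.\tag{11}$$

(*Concentration*) Let $\ell_i$ be minus the logarithm of the mass function of $J_i$, and put $\Sigma_n=\sum_{i\le n}\ell_i(J_i)$. Successive periods of $L$ steps form a stationary sequence. By Birkhoff's theorem and (11), $\Sigma_n/n$ converges almost surely to a limit with mean at most $\Psi$. Hence the event $\mathcal E=\{\lim\Sigma_n/n\le\Psi\}$ has positive probability.

Let $h(\omega)=\mathbb P(\mathcal E\mid\omega_0=\omega)$. Deleting finitely many periods does not affect $\mathcal E$. By the Markov property, $h(\omega_{tL})$ is therefore the conditional probability of $\mathcal E$ given everything up to step $tL$. Lévy's theorem gives
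$$\mathbb E|h(\omega_{tL})-\mathbf 1_{\mathcal E}|\to0\qquad(t\to\infty).$$
By stationarity this expectation does not depend on $t$, so it is zero. Thus $\mathcal E=\{h(\omega_{tL})=1\}$ almost surely, for every $t\ge0$.

We now draw $\omega_0$ from $\pi_*$ conditioned on $\{h=1\}$, keeping the same functions $\ell_i$. This amounts to conditioning on $\mathcal E$. By (9), $\mathcal E$ is independent of $Y^{tL}$ for every $t$, so (i) holds. Moreover, $\lim\Sigma_n/n\le\Psi$ now holds almost surely.

The weights $e^{-\Sigma_n}$ sum to at most one over the values of $J^n$. Hence the conditional mass function of $J^n$ satisfies
$$\mathbb P\big(p(J^n|U)<e^{-\Sigma_n-\gamma n/2}\big)\le e^{-\gamma n/2}.$$
Since $p(Y^n|U)\ge p(J^n|U)$, part (ii) follows. ∎

**Theorem 1.** *In the model of Section II, fix $\eta\in(0,1/2200]$ and $\kappa\in(0,1/8]$. For all large $\Delta$, we have $\Gamma(\Delta)\le\Psi$. This bound tends to zero as $\Delta\to\infty$.*

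**Proof.** *(Achievability)*

**Construction:** We may assume that $C>\Psi$. Fix $\gamma>0$ with $3\gamma<C-\Psi$. Put $n=N-N_0$ and $M=\lceil e^{n(C-\Psi-3\gamma)}\rceil$. The key consists of independent copies $U_1,\dots,U_M$ of the codeword of Lemma 2.

To send $m$, Alice applies Lemma 1 with target $z=Z_0(U_m)$. If she reaches it, she runs the relay of Lemma 2 with codeword $U_m$ on the remaining $n$ packets. Otherwise she keeps her delay constant. In both cases (1) holds.

*Analysis:* (*Covertness*) Consider an ideal system whose first $N_0$ output gaps are i.i.d. with law $P$ and independent of everything else, and whose last $n$ gaps always come from the relay. Its output has law exactly $P^N$.

Given the message and key, the relay's gaps are independent of the first phase. So, by Lemma 1, the joint law of the message, the key and $Y^N$ differs between the real and ideal systems by at most $2\epsilon_N$ in total variation. This proves covertness, and it lets us check reliability in the ideal system.

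(*Reliability*) In the ideal system, $V_{N_0}$ has the equilibrium law and is independent of the message, the key and the relay's gaps. Write $Y$ and $D$ for the last $n$ gaps before and after the queue. Put
$$\widetilde W(d|U)=\sum_yp(y|U)W_n(d|y).$$
By Lemma 2(i), $\mathbb E\widetilde W(d|U)=Q_n(d)$. Bob looks for the unique $m$ with
$$\widetilde W(D|U_m)\ge e^{n(C-\Psi-2\gamma)}Q_n(D).$$

For the true message, $\widetilde W(D|U_m)\ge p(Y|U_m)W_n(D|Y)$. By (3) and Lemma 2(ii), it passes with probability tending to one. Any other codeword is independent of $D$. By Markov's inequality it passes with probability at most $e^{-n(C-\Psi-2\gamma)}$. The union bound over the $M-1$ other codewords gives $e^{-\gamma n}$.

(*Number of Covert Bits*) Since $n/N\to1$, the rate is $C-\Psi-3\gamma$, and $\gamma$ is arbitrary. Every term of (5) tends to zero by dominated convergence. ∎

### C. What Bob Learns About Jack's Stream

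If Bob can confine Jack's gaps to a set of probability $e^{-NE}$, then Alice loses $E$ nats per packet. Nothing in this subsection uses causality.

**Lemma 3.** *Consider a covert, reliable sequence of schemes, with or without a deadline. Suppose that jointly measurable sets $\mathcal A_N(d)$ of gap vectors satisfy*
$$\mathbb P_1\big(A^N\in\mathcal A_N(D^N)\big)\to1,\qquad\sup_dP^N(\mathcal A_N(d))\le e^{-NE+o(N)}.$$
*Then the rate is at most $C-E$. In particular, it is always at most $C$.*

**Proof.** Under both hypotheses, $V_0$ and the service times are independent of $Y^N$. Covertness therefore gives
$$\mathbb P_1(\mathcal B_N)-\mathbb P_0(\mathcal B_N)\to0\quad\text{for all events }\mathcal B_N\text{ determined by }(Y^N,V_0,S^N).\tag{12}$$

Fix $\gamma>0$. By (3) and (12), there is $\epsilon>0$ such that, for infinitely many $N$, the following hold together with $\mathbb P_1$-probability at least $\epsilon$:

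- $W_N(D^N|Y^N)\le e^{N(C+\gamma)}Q_N(D^N)$;
- Bob's decision $\hat m(D^N)$ is correct;
- $A^N\in\mathcal A_N(D^N)$.

Write this probability as an integral against $W_N$, and use the first condition to replace $W_N$ by $Q_N$. With the expectation taken over the key and $A^N$, we get
$$\epsilon\le\frac{e^{N(C+\gamma)}}M\,\mathbb E\int Q_N(d)\,\mathbf 1\{A^N\in\mathcal A_N(d)\}\sum_{m=1}^M\mathbf 1\{\hat m(d)=m\}\,\mathrm dd\le\frac{e^{N(C+\gamma-E)+o(N)}}M.$$
So the rate is at most $C+\gamma-E$. For the last claim, let $\mathcal A_N(d)$ be the whole space. ∎

A deadline reveals both the slow fluctuations of Jack's stream and the positions of its long gaps. Each gives a bound.

**Lemma 4.** *In the model of Section II,*
$$\liminf_{\Delta\to\infty}\Delta^2\,\Gamma(\Delta)\ge\pi^2\sigma^2/2.\tag{13}$$
*Moreover, for fixed $\gamma\in(0,1)$ and $\bar q=\bar F((1+\gamma)\Delta)$,*
$$\Gamma(\Delta)\ge(1-\gamma)\,\bar q\log(1/\bar q)-2\bar F(\gamma\Delta/4)-o(\Delta^{-2}).\tag{14}$$

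**Proof.** In both parts we fix a large $\Delta$ and let $N\to\infty$ first. "With high probability" means with $\mathbb P_1$-probability tending to one.

(*Slow Fluctuations*) Fix $\gamma\in(0,1)$. For i.i.d. variables $\xi_l$ of variance $v\in(0,\infty)$, let
$$f(n,w)=\sup_{c\in\mathbb R^n}\mathbb P\big(|\xi_1+\dots+\xi_i-c_i|\le w/2\text{ for all }i\le n\big).$$
The Appendix shows that, for all large $w$,
$$\limsup_{n\to\infty}\frac1n\log f(n,w)\le-(1-\gamma)\frac{\pi^2v}{2w^2}.\tag{15}$$

By (2),
$$t_i=D_1+\dots+D_i+V_0-V_i-Z_i.$$
Put $k_i=\lfloor V_i/(\gamma\Delta)\rfloor$. Then $D^N$ and $k=(k_0,\dots,k_N)$ determine a *tube*: a sequence of intervals of length $(1+2\gamma)\Delta$, the $i$th of which contains $t_i$.

Under $H_0$, each $k_i$ has mean $\bar k=1/(e^{\nu\gamma\Delta}-1)$, which is below one for large $\Delta$. By ergodicity and (12), $\sum_ik_i\le2\bar kN$ with high probability. The number of nonnegative integer vectors obeying this bound is at most
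$$\sum_k\bar k^{\,\sum_ik_i-2\bar kN}=\bar k^{-2\bar kN}(1-\bar k)^{-N-1}=e^{N\varepsilon(\Delta)+\mathcal O(1)},$$
where $\varepsilon(\Delta)$ decays exponentially in $\Delta$.

Fix $x$ with $F(x)=\mathbb P(A\le x)>0$, and call a gap *short* if it is at most $x$. Let $\mathcal A_N(d)$ consist of the gap vectors that have at least $(1-\gamma)F(x)N$ short gaps and whose partial sums lie in the tube of $(d,k)$ for one of these vectors $k$. Then $A^N\in\mathcal A_N(D^N)$ with high probability.

Fix a tube, and condition on the positions and values of the gaps that are not short. The short gaps are then i.i.d. with variance $v_x=\operatorname{Var}(A\mid A\le x)$. Their partial sums must lie in given intervals of length $(1+2\gamma)\Delta$. So (15), a union bound over $k$, and Lemma 3 give
$$\Gamma(\Delta)\ge\frac{(1-\gamma)^2}{(1+2\gamma)^2}\cdot\frac{\pi^2F(x)v_x}{2\Delta^2}-\varepsilon(\Delta).$$
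Multiply by $\Delta^2$ and let $\Delta\to\infty$, then $\gamma\to0$ and $x\to\infty$. Since $F(x)v_x\to\sigma^2$, also when $\sigma^2=\infty$, this proves (13).

(*Long Gaps*) If $\bar q=0$, the bound follows from $\Gamma\ge0$. Otherwise let $I=\{i:A_i>(1+\gamma)\Delta\}$ and $w=\gamma\Delta/2$. For $i\in I$, the deadline gives $Y_i>2w$. By (2), either $D_i>w$ or $V_{i-1}>w$.

Since $D_i\le Y_i+S_i$,
$$\mathbb P_0(D_i>w)\le q':=\bar F(w/2)+e^{-\mu w/2}.$$
By ergodicity, (12) and the law of large numbers, the following hold with high probability:
$$|I|\ge(1-\gamma)\bar qN,\qquad|\{i:D_i>w\}|\le2q'N,\qquad|\{i\in I:D_i\le w\}|\le2e^{-\nu w}N.$$

Let $\mathcal A_N(d)$ consist of the gap vectors for which these three inequalities hold with $D^N=d$. For given $d$, there are at most $2^{2q'N}e^{N\varphi(2e^{-\nu w})}$ possible sets $I$. Each has $P^N$-probability at most $\bar q^{(1-\gamma)\bar qN}$. Lemma 3 gives
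$$\Gamma(\Delta)\ge(1-\gamma)\bar q\log(1/\bar q)-2q'-\varphi(2e^{-\nu w}),$$
which implies (14). ∎

### D. The Inverse-Square Law

**Theorem 2.** *In the model of Section II, $C>0$ and $\Gamma(\Delta)\to0$. There is an absolute constant $c_0$ such that*
$$\liminf_{\Delta\to\infty}\Delta^2\Gamma(\Delta)\ge\frac{\pi^2\sigma^2}2,\qquad2\beta\le\limsup_{\Delta\to\infty}\Delta^2\Gamma(\Delta)\le c_0(\sigma^2+\beta).$$
*Hence $\Gamma(\Delta)=\Theta(\Delta^{-2})$ if and only if $\sigma^2<\infty$ and $\bar F(x)=\mathcal O(1/(x^2\log x))$.*

**Proof.** *(Achievability)* Theorem 1 and Lemma 3 give $\Gamma(\Delta)\to0$. For the upper bound, assume that $\sigma^2+\beta<\infty$. Take $\eta=1/2200$, $\kappa=1/8$ and any $\beta'>\beta$. We have
$$q\le\bar F(\Delta/2),\qquad\Phi_6=\frac6{\delta^6}\int_0^\delta x^5\,\mathbb P(|X|>x)\,dx.$$
For large $\Delta$, both are at most $c\beta'/(\Delta^2\log\Delta)$, with $c$ absolute. The value of $\varphi$ at this bound is asymptotic to $2c\beta'/\Delta^2$. The remaining terms of (5) satisfy
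$$\Phi_2\le\frac{\sigma^2}{\delta^2},\qquad\mathbb E\log^+\frac A\Delta=\int_\Delta^\infty\bar F(x)\frac{dx}x=o(\Delta^{-2}).$$
Theorem 1 now gives $\limsup\Delta^2\Gamma(\Delta)\le c_0(\sigma^2+\beta')$. Let $\beta'\downarrow\beta$.

*(Converse)* The first inequality is (13). It also gives $C\ge\Gamma(\Delta)>0$ for large $\Delta$.

The bound $2\beta$ follows from (13) if $\sigma^2=\infty$. Otherwise $\bar F(x)=o(x^{-2})$. Then the negative terms in (14) are $o(\Delta^{-2})$, and $\log(1/\bar q)\ge2\log((1+\gamma)\Delta)$ for large $\Delta$. So
$$\limsup\Delta^2\Gamma(\Delta)\ge2\beta\,\frac{1-\gamma}{(1+\gamma)^2}.$$
Let $\gamma\to0$. ∎

For Poisson traffic, (4) and Theorem 2 give
$$C(\Delta)=\log(\mu/\lambda)-\Theta\big((\lambda\Delta)^{-2}\big).$$

### E. Heavy-Tailed Traffic

When the long gaps dominate the loss, the two bounds agree in the leading constant.

**Theorem 3.** *In the model of Section II, suppose that $\bar F(tx)/\bar F(x)\to t^{-\alpha}$ as $x\to\infty$ for every $t>0$, where $1<\alpha<2$. Then*
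$$\Gamma(\Delta)\sim\alpha\,\bar F(\Delta)\log\Delta\qquad(\Delta\to\infty).$$

**Proof.** Regular variation gives $\log(1/\bar F(\Delta))\sim\alpha\log\Delta$.

*(Achievability)* Fix $\eta$ and $\kappa$. Karamata's theorem [21] gives
$$\Phi_r\sim\frac r{r-\alpha}\,\eta^{-\alpha}\bar F(\Delta)\quad(r=2,6),\qquad\mathbb E\log^+\frac A\Delta\sim\frac{\bar F(\Delta)}\alpha.$$
Also $q\sim(1-1100\eta)^{-\alpha}\bar F(\Delta)$. So only the two terms of (5) that contain $\varphi$ have order $\bar F(\Delta)\log\Delta$. By Theorem 1,
$$\limsup_{\Delta\to\infty}\frac{\Gamma(\Delta)}{\alpha\bar F(\Delta)\log\Delta}\le(1-1100\eta)^{-\alpha}+\frac{6c_1\kappa}{6-\alpha}\,\eta^{-\alpha}\log\frac1\eta.$$
Let $\kappa\to0$, and then $\eta\to0$.

*(Converse)* In (14), $\bar q\sim(1+\gamma)^{-\alpha}\bar F(\Delta)$ and the negative terms are $\mathcal O(\bar F(\Delta))$. So the lower limit of the same ratio is at least $(1-\gamma)(1+\gamma)^{-\alpha}$. Let $\gamma\to0$. ∎

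### F. Average Delay

Alice's average buffer occupancy is governed by her average delay. Let $\Gamma_{\rm av}(\Delta)$ be the loss when (1) is relaxed to the requirements $Z_i\ge0$ and $\mathbb P_1(N^{-1}\sum_iZ_i\le\Delta)\to1$.

**Theorem 4.** *With this change to the model of Section II, $\Gamma_{\rm av}(\Delta)=\Omega(\Delta^{-2})$. If $\sigma^2+\beta<\infty$, then $\Gamma_{\rm av}(\Delta)=\Theta(\Delta^{-2})$.*

**Proof.** *(Achievability)* We have $\Gamma_{\rm av}\le\Gamma$, so Theorem 2 applies.

*(Converse)* By the Kolmogorov–Rogozin inequality [22], $\sup_x\mathbb P(x\le t_\ell\le x+1)\le c/\sqrt\ell$, where $c$ depends only on $p_0$. Summing over unit intervals shows that, for $\Delta\ge1$, there is an integer $\ell=\mathcal O(\Delta^2)$ with
$$\sup_x\mathbb E\,e^{-|t_\ell-x|/\Delta}\le e^{-4}.$$
Let $\mathcal A_N(d)$ consist of the vectors $a$ with
$$\sum_{i=0}^{N-\ell}\Big|\sum_{l=i+1}^{i+\ell}(a_l-d_l)\Big|\le3N\Delta.$$

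Since $D_l-A_l=(Z_l+V_l)-(Z_{l-1}+V_{l-1})$, the left side at $(A^N,D^N)$ is at most $2\sum_{i=0}^N(Z_i+V_i)$. For $\Delta>2/\nu$, ergodicity and (12) therefore put $A^N$ in $\mathcal A_N(D^N)$ with high probability.

For any $a\in\mathcal A_N(d)$, some residue class of $i$ modulo $\ell$ contributes at most $3N\Delta/\ell$. Each class has at least $N/\ell-2$ terms, and these are independent under $P^N$. Chernoff's bound gives
$$P^N(\mathcal A_N(d))\le\ell\,e^{3N/\ell}e^{-4(N/\ell-2)}.$$
By Lemma 3, $\Gamma_{\rm av}(\Delta)\ge1/\ell$. ∎

## V. Discussion

When $\sigma^2+\beta<\infty$, coming within $r$ nats per packet of $C$ requires a deadline of order $r^{-1/2}$, and that order suffices. This covers gamma, Weibull, lognormal and uniform gaps, and Pareto gaps with $\alpha>2$. Theorem 3 covers Pareto gaps with $1<\alpha<2$. The service rate affects $C$, but it does not appear in the asymptotic bounds of Theorems 2 and 3.

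The converses allow Alice to know all arrivals in advance. So causality changes the loss by at most a constant factor when $\sigma^2+\beta<\infty$. Under the assumption of Theorem 3, it does not change the leading term at all.

Two limitations remain. We have not found the leading constant in the inverse-square law, and the constant $c_0$ produced by our proof is very large. Also, like [3], we use a fresh secret codebook of unlimited size for each message, and we do not address the cost of decoding.

## VI. Conclusion

Covert timing on renewal traffic does not need a delay that grows with the stream. With an exponential server and an unlimited key, a constant deadline brings Alice arbitrarily close to capacity for every gap density with a finite mean. The loss never decays faster than $\Delta^{-2}$, and it has that order exactly when the variance is finite and the tail is $\mathcal O(1/(x^2\log x))$. For regularly varying tails with $1<\alpha<2$, it is asymptotic to $\alpha\bar F(\Delta)\log\Delta$.

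## Appendix

**Proof of (4).** Work under $H_0$, and evaluate all densities at the observed values. Put
$$W^*=\prod_{i\le n}\mu e^{-\mu S_i},\qquad Q^*=\prod_{i\le n}\lambda e^{-\lambda D_i}.$$
Here $W^*$ is the density of $D^n$ given $(Y^n,V_0)$. By the law of large numbers and (2), $n^{-1}\log(W^*/Q^*)\to\log(\mu/\lambda)$ in probability. Each of $Q_n/W_n$, $W_n/W^*$ and $Q^*/Q_n$ has mean at most one. Markov's inequality gives $0\le C\le\log(\mu/\lambda)$.

For Poisson traffic, $Q_n=Q^*$ by Burke's theorem. With $Y^n$ and $D^n$ fixed, increasing $V_0$ by $s$ increases each $S_i=\min\{D_i,V_i\}$ by an amount in $[0,s]$. Hence
$$W_n\ge W^*\int_0^\infty\nu e^{-\nu(V_0+s)}e^{-\mu ns}\,ds=W^*\,\frac{\nu e^{-\nu V_0}}{\nu+\mu n},$$
and $C\ge\log(\mu/\lambda)$.

**Proof of (6).** Let the entries be i.i.d. with law $G$. Since $b\ge\delta$, condition (a) fails with probability at most $L\Phi_2\le\kappa$.

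Put $q_j=\mathbb P(X>\theta_j)$. Markov's inequality gives $q_j\le2^{j/4}\Phi_2$, so
$$n_jq_j\le\kappa2^{-3j/4}.\tag{16}$$
Condition (b$_j$) involves fewer than $2n_j$ slots. It fails with probability at most $2(n_jq_j)^2\le2\kappa^22^{-3j/2}$.

Since $X\ge-1/\lambda\ge-\theta_j$, the variable $\min\{X,\theta_j\}/\theta_j$ lies in $[-1,1]$. The sum of $n_j$ copies has variance at most $n_j\delta^2\Phi_2/\theta_j^2\le\kappa$. Using $e^z\le1+z+2z^2$ for $|z|\le2$, Chernoff's bound shows that (c$_j$) fails with probability at most $2e^{2\kappa-4j}$.

As $\kappa\le1/8$, these estimates give
$$\mathbb P\big(\text{(b}_h\text{) or (c}_h\text{) fails for some }h\ge j\big)\le\sum_{h\ge j}\tfrac14\,2^{-3h/2}\le\tfrac12\,2^{-3j/2}.\tag{17}$$
Taking $j=1$ and adding $\kappa$ proves (6).

**Proof of (10).** The bound is trivial for $j=0$. For $j\ge1$, (6) gives $\rho_1\le2G^L(\mathcal X_1)$.

Let $x\in\mathcal X_1$. Then $\varsigma_jx$ is not admissible. It satisfies (a), because $x_0\le b$. It satisfies (c$_h$) for $h<j$, because those layers are unchanged. Two possibilities remain.

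First, $\varsigma_jx$ may violate (b$_h$) or (c$_h$) for some $h\ge j$. Since $\varsigma_j$ preserves $G^L$, this has probability at most $\frac122^{-3j/2}$ by (17).

Second, it may violate (b$_h$) for some $h<j$. The exchange alters the collection of entries in $I_h\cup\dots\cup I_K$ only by removing one entry and adding $x_0$. So both $x_0$ and one of the old entries must exceed $\theta_h$. By (16), the total probability of this is at most
$$\sum_h2n_hq_h^2\le2\kappa\,\mathbb E\sum_h(\theta_h/\delta)^6\,\mathbf 1\{X>\theta_h\}\le\frac{2\kappa\Phi_6}{1-2^{-3/4}}\le5\kappa\Phi_6.$$
Adding the two bounds and doubling gives (10).

**Proof of (15).** We may center the $\xi_l$. Let $B$ be standard Brownian motion on $[0,1]$. Anderson's inequality [23] and Chung's formula [24] give, for every continuous function $c$ and every $r>0$,
$$\mathbb P(\|B-c\|_\infty\le r)\le\mathbb P(\|B\|_\infty\le r)\le\frac4\pi e^{-\pi^2/(8r^2)}.$$

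Fix $T\ge1$ and put $n_w=\lfloor Tw^2/v\rfloor$. Consider the first $n_w$ steps of the walk, linearly interpolated on $[0,1]$ and divided by $\sqrt{vn_w}$. By Donsker's theorem and Skorokhod's representation, this path can be coupled with $B$ so that their uniform distance tends to zero in probability as $w\to\infty$. The coupling does not depend on the centers $c_i$.

On the event defining $f(n_w,w)$, the path stays within $w/(2\sqrt{vn_w})$ of the interpolated and rescaled centers, where we set $c_0=0$. This radius tends to $1/(2\sqrt T)$. Hence, for all large $w$,
$$f(n_w,w)\le2e^{-\pi^2T/2}.$$

Conditioning on successive blocks of $n_w$ steps gives $f(n,w)\le f(n_w,w)^{\lfloor n/n_w\rfloor}$. Therefore
$$\limsup_{n\to\infty}\frac1n\log f(n,w)\le-\frac v{w^2}\Big(\frac{\pi^2}2-\frac{\log2}T\Big).$$
Taking $T$ large proves (15).
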